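\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rb}{\bar\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}

\title{A Short Convergence Proof for Adaptive Methods\\
on Weakly Convex Stochastic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
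\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nazari, Tarzanagh and
Michailidis for projected \textsc{Fema}, an \textsc{AMSGrad}-type method for
weakly convex stochastic optimization. The proof follows the Moreau envelope
taken at the weak convexity parameter itself. This choice removes the
dependence between the comparison point and the current sample, and what
remains is the usual calculation for convex problems. The printed theorem
needs three corrections, and we show by example that none can be omitted. We
prove the corrected theorem with the original constants and with one term of
the bound deleted. The argument also covers the zeroth-order method. For the
proximal method it gives the original bound up to an absolute constant.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Adaptive methods, weak convexity, Moreau
envelope, stochastic subgradient.}

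\section{Introduction}

Adaptive methods such as \textsc{Adagrad} \cite{DHS}, \textsc{Adam} \cite{KB}
and \textsc{AMSGrad} \cite{RKK} take stochastic subgradient steps in a diagonal
metric built from the observed gradients. On a convex problem, and when the
metric never decreases, their analysis is brief: one expands the squared
distance to a minimizer and telescopes. For weakly convex problems and a fixed
metric, Davis and Drusvyatskiy \cite{DD} showed that a proximal point can take
the place of the minimizer, with the Moreau envelope as the potential.

Nazari, Tarzanagh and Michailidis \cite{NTM} combined these ideas to study
\textsc{Fema}, a method based on exponential moving averages (EMA), and its
zeroth-order version \textsc{Zema}. Their basic result is Theorem~9, on
projected \textsc{Fema}; Theorems~14, 17 and~21 are its proximal and
zeroth-order variants. The combination has one real difficulty. The metric at
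step $t$ depends on the sample drawn at step $t$, and hence so does the
proximal point. In an inner product with that point, the stochastic subgradient
cannot be replaced by its mean. The proof in \cite{NTM} makes this replacement
without justification.

The closest work that addresses the difficulty is that of Alacaoglu, Malitsky
and Cevher \cite{AMC} on projected \textsc{AMSGrad}. They use a decoupling
lemma with four error terms, one of which is the squared distance between
consecutive proximal points. They cancel that term with a sharpened descent
inequality. Both steps remain in their argument when there is no momentum. Our
proof needs neither (Table~\ref{tab}). Their theorem gives a rate for constant
momentum and unbounded domains, which the theorem of \cite{NTM} and ours do
not.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Proof & Adaptive? & Potential & Comparison point & Decoupling\\
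\midrule
\cite{DD} & No & $\psi_{1/\rb}$, $\rb>\rho$ & fixed before sampling & not needed\\
\cite{NTM} & Yes & $\psi_{1/\rb}$, $\rb>\rho$ & depends on the sample & missing\\
\cite{AMC} & Yes & $\psi_{1/\rb}$, $\rb=2\rho$ & depends on the sample & lemma and cancellation\\
Here & Yes & $\psi_{1/\rho}$ & fixed before sampling & not needed\\
\bottomrule
\end{tabular}
\caption{Proofs for a $\rho$-weakly convex objective $\psi$. Here $\psi_\zeta$
is the Moreau envelope in the metric of the method.}\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item[(i)] \textit{A short proof for projected \textsc{Fema}.}
Stationarity is measured by the gradient of a smooth envelope $\psi_{1/\rb}$,
but the potential need not be smooth. We use $\psi_{1/\rho}$. The gap
$\psi-\psi_{1/\rho}$ in the old metric bounds the stationarity measure in
\emph{every} larger metric (Lemma~\ref{lem:gap}), so it does not matter which
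metric the next sample produces. Theorem~\ref{thm:proj} then follows from one
expanded square and one use of Young's inequality.

\item[(ii)] \textit{Proximal and zeroth-order variants.}
For projected \textsc{Zema} we again obtain the constants of \cite{NTM}. For
the proximal methods we cover the whole parameter range of \cite{NTM}, but not
its exact constants: for proximal \textsc{Fema} we lose a factor of at most
$12$.

\item[(iii)] \textit{The correct form of the statement.}
Theorem~9 of \cite{NTM} is false as printed. We list three corrections and give
a counterexample for each. Under the corrected assumption, the $O(d/\sqrt T)$
rate for \textsc{Fema} holds in the original Euclidean norm.
\end{itemize}

Several ingredients are borrowed. The use of an envelope as a potential is from
\cite{DD}, and the telescoping of the metric is from \cite{DHS}. Momentum is
treated as in \cite{RKK,NTM}. The weighted stationarity measure and the scaling
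of the weak convexity constant are those of \cite{AMC}. In a fixed geometry,
Fatkhullin and He \cite{FH} and Liao and Zheng \cite{LZ} use stationarity
measures based on function values and relate them to the proximal one. What we
add is the choice of potential and its use across different metrics.

\paragraph{Outline.}
Section~\ref{sec:pre} contains the definitions and two lemmas.
Section~\ref{sec:main} proves the convergence theorems, Section~\ref{sec:ex}
gives the counterexamples, and Section~\ref{sec:end} concludes.

\section{Mathematical preliminaries and notation}\label{sec:pre}

\subsection{Notation}

Squares, roots and maxima of vectors act coordinatewise. All matrices are
diagonal, and $\|x\|_H^2=\ip{x}{Hx}$ for $H\succeq0$. Thus
\begin{equation}\label{eq:trace}
\|x\|_H^2\le\|x\|_\infty^2\tr H .
\end{equation}
Sums over $t$ run from $0$ to $T$. We write $\E_t$ for the expectation given
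the samples drawn before step $t$, and $\partial$ for the Fr\'echet
subdifferential.

\subsection{Weak convexity and the scaled Moreau envelope}

\begin{defn}[weak convexity]
Let $\rho>0$ and $H\succ0$. A function $f:\R^d\to\R\cup\{+\infty\}$ is
$(\rho,H)$-weakly convex if $f+\frac\rho2\|\cdot\|_H^2$ is convex.
\end{defn}

The property is preserved when $H$ increases. The subgradient inequality for
the convex function $f+\frac\rho2\|\cdot-x\|_H^2$ reads
\begin{equation}\label{eq:sub}
\ip{\gamma}{x-y}\ge f(x)-f(y)-\tfrac\rho2\|x-y\|_H^2
\qquad\text{for }\gamma\in\partial f(x).
\end{equation}
We also use the growth of a strongly convex function. If
$\varphi-\frac c2\|\cdot\|_H^2$ is convex and $z$ minimizes $\varphi$, then
\begin{equation}\label{eq:growth}
\varphi(y)\ge\varphi(z)+\tfrac c2\|y-z\|_H^2\qquad\text{for all }y.
\end{equation}

\begin{defn}[Moreau envelope]
For a proper closed function $\psi$ with bounded domain, $\zeta>0$ and
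$H\succ0$, let
\[
\psi_{\zeta,H}(x)=\min_y\Big\{\psi(y)+\tfrac1{2\zeta}\|y-x\|_H^2\Big\}.
\]
\end{defn}

The minimum is attained for every $\zeta>0$, by compactness. If $\psi$ is
$(\rho,H)$-weakly convex and $\zeta=1/\rb$ with $\rb>\rho$, then the minimizer
$\bar x=\prox_{\psi/\rb,H}(x)$ is unique, and the envelope is differentiable
with $\nabla\psi_{1/\rb,H}(x)=\rb H(x-\bar x)$. This is \cite[Lemma~2.2]{DD} in
the variable $H^{1/2}x$. We use it only through the identity
\begin{equation}\label{eq:grad}
\|\nabla\psi_{1/\rb,H}(x)\|_{H^{-1}}^2=\rb^2\|x-\bar x\|_H^2 .
\end{equation}

\begin{lem}[one gap for all larger metrics]\label{lem:gap}
Let $\psi$ be proper, closed and $(\rho,K)$-weakly convex, with bounded domain.
Let $x\in\dom\psi$, $H\succeq K$, $\rb>\rho$ and
$\bar x=\prox_{\psi/\rb,H}(x)$. Then
\[
(\rb-\rho)\|x-\bar x\|_H^2
\ \le\ \psi(x)-\psi(\bar x)-\tfrac\rho2\|x-\bar x\|_H^2
\ \le\ \psi(x)-\psi_{1/\rho,K}(x).
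\]
\end{lem}
\begin{proof}
The first inequality is \eqref{eq:growth} for
$\varphi=\psi+\frac\rb2\|\cdot-x\|_H^2$, with $c=\rb-\rho$, $z=\bar x$ and
$y=x$. The second holds because
$\psi_{1/\rho,K}(x)\le\psi(\bar x)+\frac\rho2\|x-\bar x\|_K^2$ and
$K\preceq H$.
\end{proof}

\subsection{Review of the adaptive updates}

Fix $\beta_1,\beta_2,\beta_3\in[0,1)$, numbers $\beta_{1,t}\in[0,\beta_1]$, and
a vector $q$ with positive entries. Start from $m_{-1}=v_{-1}=0$ and
$\hat v_{-1}=q$. Given $g_0,g_1,\dots$, the methods of \cite{NTM} compute
\begin{equation}\label{eq:ema}
\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\beta_3\hat v_{t-1}+(1-\beta_3)\max(\hat v_{t-1},v_t).
\end{aligned}
\end{equation}
The case $\beta_3=0$ is \textsc{AMSGrad}. We put
\[
H_t=\diag(\hat v_t^{1/2}),\qquad
\kappa=\sqrt{(1-\beta_2)(1-\beta_3)},\qquad
M_t=\frac1\kappa\sum_{k=0}^t\beta_1^{t-k}\,\E\|g_k\|_1,
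\]
with $M_{-1}=0$. The matrix $H_t$ is written $\widehat V_t^{1/2}$ in
\cite{NTM}. By \eqref{eq:ema}, $H_t\succeq H_{t-1}$.

\begin{lem}[moment bound]\label{lem:mom}
We have $\|g_t\|_{H_t^{-1}}^2\le\|g_t\|_1/\kappa$ and
$\E\|m_t\|_{H_t^{-1}}^2\le M_t$.
\end{lem}
\begin{proof}
The first claim follows from $\hat v_t\ge(1-\beta_3)v_t\ge\kappa^2g_t^2$.
Convexity of the squared norm and $H_t\succeq H_{t-1}$ then give
\begin{equation}\label{eq:mrec}
\|m_t\|_{H_t^{-1}}^2\le\beta_{1,t}\|m_{t-1}\|_{H_{t-1}^{-1}}^2
+(1-\beta_{1,t})\|g_t\|_1/\kappa ,
\end{equation}
and the second claim follows by induction.
\end{proof}

\section{Algorithms and convergence analysis}\label{sec:main}

The problem is to minimize $\psi=f+h$ under the following assumptions.

\begin{assum}\label{A}
The function $h$ is proper, closed and convex, and $\|x-y\|_\infty\le D_\infty$
on $\dom h$. The function $f$ is $(\rho,H_{-1})$-weakly convex and finite on an
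open set containing $\dom h$. The sum $\psi$ is closed, which is automatic when
$h$ is an indicator function. We write $\psi^*=\min\psi$.
\end{assum}

\begin{assum}\label{B}
The samples $\xi_0,\xi_1,\dots$ are i.i.d. A measurable oracle $G$ satisfies
$\E_\xi G(x,\xi)\in\partial f(x)$ and $\|G(x,\xi)\|_\infty\le G_\infty$ for all
$x\in\dom h$.
\end{assum}

We take $\rho>0$. For convex $f$, one may let $\rho\downarrow0$ in the results.

\subsection{The first-order method (\textsc{Fema})}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1} (\textsc{Fema} \cite{NTM}). Choose $x_0\in\dom h$ and
stepsizes $\alpha_t\ge0$, not all zero. For $t=0,\dots,T$, set
$g_t=G(x_t,\xi_t)$, apply \eqref{eq:ema}, and let
\[
x_{t+1}=\argmin_{y\in\dom h}
\Big\{\alpha_th(y)+\alpha_t\ip{m_t}{y}+\tfrac12\|y-x_t\|_{H_t}^2\Big\}.
\]
Return $x_{t^*}$, where $t^*$ is drawn independently with
$\mathbb P(t^*=t)\propto\alpha_t$.
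\end{minipage}}
\end{center}

First let $h$ be the indicator function of a closed convex set $\cX$. Then
$x_{t+1}$ is the $H_t$-projection of $x_t-\alpha_tH_t^{-1}m_t$ onto $\cX$. For
$\tau=\beta_1/\sqrt{\beta_2}<1$ and $\rb>\rho$, Theorem~9 of \cite{NTM} asserts
that
\begin{equation}\label{eq:printed}
\E\|\nabla\psi_{1/\rb,H_{t^*}}(x_{t^*})\|^2\le
\frac{\rb\Delta_\psi+\rb^2\big(\sum_t\alpha_t^2C_{1,t}+C_{2,T}\big)}
{(\rb-\rho)(1-\beta_1)\sum_t\alpha_t},
\end{equation}
where $\Delta_\psi=\psi_{1/\rb,H_{-1}}(x_0)-\psi^*\ge0$ and
\[
C_{1,t}=\frac{\sum_{k=0}^t\tau^{t-k}\E\|g_k\|_1}{(1-\beta_1)\kappa},\qquad
C_{2,T}=\frac{D_\infty^2}2\,\E\Big[\tr H_T+\sum_t\beta_{1,t}^2\tr H_t\Big].
\]
Three corrections are needed. Each restores what the argument in \cite{NTM}
actually works with, and Section~\ref{sec:ex} shows that the statement fails
without it.
\begin{itemize}
\item[(C1)] The gradient must be measured in the dual norm of the metric. With
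$\bar x_t=\prox_{\psi/\rb,H_t}(x_t)$, the left side of \eqref{eq:printed}
becomes, by \eqref{eq:grad},
\begin{equation}\label{eq:S}
S_T:=\E\|\nabla\psi_{1/\rb,H_{t^*}}(x_{t^*})\|_{H_{t^*}^{-1}}^2
=\frac{\rb^2}{\sum_t\alpha_t}\sum_t\alpha_t\E\|x_t-\bar x_t\|_{H_t}^2 .
\end{equation}
This is the quantity estimated in \cite[(18)]{NTM}.
\item[(C2)] Weak convexity must refer to the initial metric
$H_{-1}=\diag(q)^{1/2}$, as in Assumption~\ref{A}, and not to $\diag(q)$. If
$\|q\|_\infty\le1$, the printed assumption implies ours.
\item[(C3)] For arbitrary stepsizes, $C_{1,t}$ must be replaced by
$\frac12(C_{1,t}+C_{1,t-1})$, since \cite[(16a)]{NTM} involves both $m_t$ and
$m_{t-1}$. No change is needed if the stepsizes are nonincreasing or if
$\beta_1\ge\sqrt2-1$.
\end{itemize}
Since $\beta_1\le\tau$, we have $M_t\le(1-\beta_1)C_{1,t}$. The next theorem
therefore contains the corrected statement. It needs neither $\Delta_\psi$ nor
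the condition $\tau<1$.

\begin{thm}[\textbf{projected \textsc{Fema}}]\label{thm:proj}
Let Assumptions~\ref{A} and~\ref{B} hold, with $h$ the indicator function of
$\cX$. For all stepsizes and all $\rb>\rho$,
\begin{equation}\label{eq:main}
S_T\le\frac{\rb^2B_T}{(\rb-\rho)(1-\beta_1)\sum_t\alpha_t},
\qquad B_T:=\sum_t\alpha_t^2\,\frac{M_t+M_{t-1}}2+C_{2,T}.
\end{equation}
\end{thm}

\begin{proof}
Let $e_t=\psi_{1/\rho,H_{t-1}}(x_t)$. Let $y_t$ attain this minimum, and put
$z_t=x_t-y_t$. These quantities are fixed before $\xi_t$ is drawn, and
$\|z_t\|_\infty\le D_\infty$.

Use $y_t$ as a trial point for $e_{t+1}$. Since the projection is nonexpansive,
\begin{align}
\frac{e_{t+1}-e_t}\rho
&\le\tfrac12\|x_{t+1}-y_t\|_{H_t}^2-\tfrac12\|z_t\|_{H_{t-1}}^2\label{eq:trial}\\
&\le\tfrac12\|z_t-\alpha_tH_t^{-1}m_t\|_{H_t}^2-\tfrac12\|z_t\|_{H_{t-1}}^2\notag\\
&=\tfrac12\|z_t\|_{H_t-H_{t-1}}^2-\alpha_t\ip{m_t}{z_t}
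+\tfrac{\alpha_t^2}2\|m_t\|_{H_t^{-1}}^2.\notag
\end{align}
Substitute the definition of $m_t$ in the inner product. Young's inequality
gives
\[
-\alpha_t\beta_{1,t}\ip{m_{t-1}}{z_t}\le
\tfrac{\alpha_t^2}2\|m_{t-1}\|_{H_{t-1}^{-1}}^2
+\tfrac{\beta_{1,t}^2}2\|z_t\|_{H_{t-1}}^2 .
\]
With $r_t=\frac12D_\infty^2\big(\tr(H_t-H_{t-1})+\beta_{1,t}^2\tr H_t\big)$, we
obtain from \eqref{eq:trace} that
\begin{equation}\label{eq:step}
\alpha_t(1-\beta_{1,t})\ip{g_t}{z_t}\le\frac{e_t-e_{t+1}}\rho+r_t
+\frac{\alpha_t^2}2\Big(\|m_t\|_{H_t^{-1}}^2+\|m_{t-1}\|_{H_{t-1}^{-1}}^2\Big).
\end{equation}

Because $z_t$ does not depend on $\xi_t$, inequality \eqref{eq:sub}
gives\footnote{No measurable choice of $y_t$ is required. Fix the past, choose
any minimizer, and integrate \eqref{eq:step} over $\xi_t$. After
\eqref{eq:mean} is applied, $y_t$ no longer appears.}
\begin{equation}\label{eq:mean}
\E_t\ip{g_t}{z_t}\ge f(x_t)-f(y_t)-\tfrac\rho2\|z_t\|_{H_{t-1}}^2 .
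\end{equation}
The right side equals $\psi(x_t)-e_t$, which is nonnegative. Next,
$e_{T+1}\ge\psi^*$, and using a minimizer of $\psi$ as a trial point shows that
$e_0\le\psi^*+\frac\rho2D_\infty^2\tr H_{-1}$. Hence
\begin{equation}\label{eq:tel}
\sum_t\E\Big[\frac{e_t-e_{t+1}}\rho+r_t\Big]\le C_{2,T}.
\end{equation}
Take expectations in \eqref{eq:step} and sum. By \eqref{eq:mean},
\eqref{eq:tel} and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:gapsum}
(1-\beta_1)\sum_t\alpha_t\,\E[\psi(x_t)-e_t]\le B_T .
\end{equation}
Finally, Lemma~\ref{lem:gap} with $K=H_{t-1}$ and $H=H_t$ gives
$\psi(x_t)-e_t\ge(\rb-\rho)\|x_t-\bar x_t\|_{H_t}^2$ for every value of
$\xi_t$. By \eqref{eq:S}, this proves \eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:proj}, the following hold.
\begin{itemize}
\item[\textnormal{(i)}] If the stepsizes are nonincreasing, or if
$\beta_1\ge\sqrt2-1$, then $S_T$ is at most the right side of
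\eqref{eq:printed} with $\Delta_\psi$ deleted.
\item[\textnormal{(ii)}] Let $\rb=2\rho$ and $\alpha_t=\alpha/\sqrt{T+1}$, and
suppose $\sum_{t\ge0}\beta_{1,t}^2<\infty$, as holds for geometric decay. Then
both $S_T$ and $\E\|\nabla\psi_{1/\rb,H_{t^*}}(x_{t^*})\|^2$ are
$O(d/\sqrt T)$.
\end{itemize}
\end{cor}
\begin{proof}
(i) For nonincreasing stepsizes,
$\sum_t\alpha_t^2M_{t-1}\le\sum_t\alpha_t^2M_t\le\sum_t\alpha_t^2C_{1,t}$. For
$\beta_1\ge\sqrt2-1$, the inequality $\beta_1M_{t-1}\le M_t$ gives
$\frac12(M_t+M_{t-1})\le\frac{1-\beta_1^2}{2\beta_1}C_{1,t}\le C_{1,t}$.

(ii) We have $M_t\le dG_\infty/(\kappa(1-\beta_1))$. By induction,
$H_t\preceq\bar GI$ with $\bar G=\max(G_\infty,\|q\|_\infty^{1/2})$. So
$B_T=O(d)$, while $\sum_t\alpha_t=\alpha\sqrt{T+1}$. For the Euclidean norm,
use $\|\cdot\|^2\le\bar G\|\cdot\|_{H_t^{-1}}^2$.
\end{proof}

\begin{rem}
Lagging the metric alone would also give a comparison point that is fixed
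before sampling. With the parameter $\rb$, however, the usual argument would
then control stationarity in the metric $H_{t-1}$, and one would still have to
pass to $H_t$. With the parameter $\rho$, the point $y_t$ \emph{maximizes} the
right side of \eqref{eq:mean} over $\cX$. It therefore does at least as well as
$\bar x_t$, whatever $\bar x_t$ turns out to be.
\end{rem}

This completes the proof of the main result. We now apply the same potential to
a general convex $h$.

\begin{thm}[\textbf{proximal \textsc{Fema}}]\label{thm:prox}
Let Assumptions~\ref{A} and~\ref{B} hold, and let $\rb>\rho$ and $\alpha_t>0$.
\begin{itemize}
\item[\textnormal{(a)}] If the stepsizes are nonincreasing, then
\[
S_T\le\frac{\rb^2\big(\frac52\sum_t\alpha_t^2M_t+C_{2,T}
+\alpha_0(h(x_0)-\min h)\big)}{(\rb-\rho)\sum_t\alpha_t}.
\]
\item[\textnormal{(b)}] If $\alpha_t\le1/\rb$ for all $t$, then
\[
S_T\le\frac{6\rb^2\big(2\sum_t\alpha_t^2C'_{1,t}+C_{2,T}\big)}
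{(\rb-\rho)\sum_t\alpha_t},\qquad
C'_{1,t}=2M_t+\frac{dG_\infty}\kappa+\E\frac{dG_\infty^2}{\lambda_{\min}(H_t)} .
\]
\end{itemize}
\end{thm}

\begin{proof}
Keep $e_t,y_t,z_t,r_t$ from the previous proof, and put $s_t=x_t-x_{t+1}$.
Inequalities \eqref{eq:trial}, \eqref{eq:mean} and \eqref{eq:tel} hold for any
$h$. Applying \eqref{eq:growth} to the subproblem in Algorithm~1 gives
\[
\tfrac12\|x_{t+1}-y_t\|_{H_t}^2\le\tfrac12\|z_t\|_{H_t}^2-\tfrac12\|s_t\|_{H_t}^2
+\alpha_t\big(h(y_t)-h(x_{t+1})+\ip{m_t}{s_t-z_t}\big).
\]
Insert this in \eqref{eq:trial}. In $\ip{m_t}{z_t}$ write
$m_t=g_t+\beta_{1,t}(m_{t-1}-g_t)$. Use \eqref{eq:mean} for the first part. For
the second, Young's inequality gives
\[
-\alpha_t\beta_{1,t}\ip{m_{t-1}-g_t}{z_t}\le
\tfrac{\beta_{1,t}^2}2\|z_t\|_{H_t}^2+\alpha_t^2n_t,\qquad
n_t:=\|m_{t-1}\|_{H_{t-1}^{-1}}^2+\|g_t\|_{H_t^{-1}}^2 .
\]
The result is
\begin{multline}\label{eq:pstep}
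\E\Big[\frac{e_{t+1}-e_t}\rho+\alpha_t\big(f(x_t)+h(x_{t+1})-e_t\big)\Big]\\
\le\E\Big[r_t+\alpha_t^2n_t+\alpha_t\ip{m_t}{s_t}-\tfrac12\|s_t\|_{H_t}^2\Big].
\end{multline}
Here $f$ is bounded on $\dom h$ by Lemma~\ref{lem:lip} in the appendix, and $h$
is bounded below. So \eqref{eq:pstep} also shows that $h(x_{t+1})$ is
integrable.

(a) The right side of \eqref{eq:pstep} is at most
$\E r_t+\alpha_t^2(M_{t-1}+\frac32M_t)$. Summation by parts gives
$\sum_t\alpha_t(h(x_t)-h(x_{t+1}))\le\alpha_0(h(x_0)-\min h)$; a similar device
is used in \cite{FH}. With \eqref{eq:tel} we get
\begin{equation}\label{eq:pgapsum}
\sum_t\alpha_t\E[\psi(x_t)-e_t]\le
\tfrac52\sum_t\alpha_t^2M_t+C_{2,T}+\alpha_0(h(x_0)-\min h).
\end{equation}
Now apply Lemma~\ref{lem:gap}.

(b) Lemma~\ref{lem:lip} gives
$f(x_t)+h(x_{t+1})\ge\psi(x_{t+1})-G_\infty\|s_t\|_1$. We have two lower bounds
for $\psi(x_{t+1})$. The first is $e_{t+1}$. The second comes from the
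definitions of $\bar x_t$ and $e_t$:
\begin{equation}\label{eq:second}
\psi(x_{t+1})+\tfrac\rb2\|s_t\|_{H_t}^2
\ge\psi(\bar x_t)+\tfrac\rb2\|x_t-\bar x_t\|_{H_t}^2
\ge e_t+\tfrac{\rb-\rho}2\|x_t-\bar x_t\|_{H_t}^2 .
\end{equation}
Use the average of the two bounds in \eqref{eq:pstep}. Since
$\alpha_t\rb\le1$,
\begin{align*}
&\Big(1+\frac{\alpha_t\rho}2\Big)\E\frac{e_{t+1}-e_t}\rho
+\frac{\alpha_t(\rb-\rho)}4\,\E\|x_t-\bar x_t\|_{H_t}^2\\
&\qquad\le\E\Big[r_t+\alpha_t^2n_t+\alpha_t\ip{m_t}{s_t}
+\alpha_tG_\infty\|s_t\|_1-\tfrac14\|s_t\|_{H_t}^2\Big]\\
&\qquad\le\E\Big[r_t+\alpha_t^2\big(n_t+2\|m_t\|_{H_t^{-1}}^2
+2G_\infty^2\tr H_t^{-1}\big)\Big]
\ \le\ \E r_t+2\alpha_t^2C'_{1,t}.
\end{align*}
The last step uses Lemma~\ref{lem:mom} and
$\|m_{t-1}\|_{H_{t-1}^{-1}}^2\le dG_\infty/\kappa$, which follows from
\eqref{eq:mrec}. Divide by $1+\alpha_t\rho/2\in[1,\frac32]$, sum over $t$, and
use \eqref{eq:tel}.
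\end{proof}

\begin{rem}
Theorem~14 of \cite{NTM} assumes $\rho<\rb\le2\rho$ and $\alpha_t\le1/\rb$. Its
bound is that of \eqref{eq:printed} without the factor $1-\beta_1$, and with
$C_{1,t}$ replaced by
$2C_{1,t}+dG_\infty/\kappa+dG_\infty^2/\lambda_{\min}(H_t)$. We read the last
term in expectation. After (C1) and (C2), part~(b) proves this bound up to a
factor of $12$. We have not removed that factor in general. It does not affect
the rate, so Corollary~\ref{cor}(ii) extends to general $h$ when
$\alpha\le1/(2\rho)$. For nonincreasing stepsizes, part~(a) has no such factor,
because $\frac52M_t\le2C_{1,t}+dG_\infty/\kappa$, but it has
$\alpha_0(h(x_0)-\min h)$ in place of $\Delta_\psi/\rb$.
\end{rem}

\subsection{The zeroth-order method (\textsc{Zema})}

Let $f=\E_\xi F(\cdot,\xi)$ be finite on $\R^d$, and let $\mu>0$.
\textsc{Zema} is Algorithm~1 with
\[
g_t=\frac d\mu\big(F(x_t+\mu u_t,\xi_t)-F(x_t,\xi_t)\big)u_t ,
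\]
where the $u_t$ are drawn independently and uniformly from the unit sphere. Let
$f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ about $x$. By
\cite[Lemma~2.1]{FKM}, $\nabla f_\mu(x)=\frac d\mu\E[f(x+\mu u)u]$ for $u$
uniform on the sphere. Hence $\E_tg_t=\nabla f_\mu(x_t)$. (The text of
\cite{NTM} draws $u_t$ from the ball, but uses this identity, which requires
the sphere.)

\begin{thm}[\textbf{projected and proximal \textsc{Zema}}]\label{thm:zero}
Let Assumption~\ref{A} hold, and suppose $\E\|g_t\|_1<\infty$ for all $t$. The
bounds of Theorems~\ref{thm:proj} and~\ref{thm:prox}\textnormal{(a)} hold for
\textsc{Zema} after adding $\rb^2C_3/(\rb-\rho)$, where
\[
C_3=\E\max_t|f(x_t)-f_\mu(x_t)|+\E\max_t|f(\bar x_t)-f_\mu(\bar x_t)| .
\]
If every $F(\cdot,\xi)$ is $L$-Lipschitz, the bound of
Theorem~\ref{thm:prox}\textnormal{(b)} holds with $G_\infty=dL$ after adding
$6\rb^2\mu L/(\rb-\rho)$.
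\end{thm}
\begin{proof}
As an average of translates of $f$, the function $f_\mu$ is finite and
$(\rho,H_{-1})$-weakly convex. In particular it is bounded on $\dom h$. The
proofs of \eqref{eq:gapsum} and \eqref{eq:pgapsum} then require only that $g_t$
be integrable, with a subgradient as its conditional mean. So these
inequalities hold for $\psi^\mu=f_\mu+h$ and
$e_t^\mu=(\psi^\mu)_{1/\rho,H_{t-1}}(x_t)$. The first inequality of
Lemma~\ref{lem:gap}, applied to $\psi$, gives
\[
(\rb-\rho)\|x_t-\bar x_t\|_{H_t}^2\le\psi^\mu(x_t)-e_t^\mu
+|f(x_t)-f_\mu(x_t)|+|f(\bar x_t)-f_\mu(\bar x_t)| ,
\]
which proves the first claim.

In the Lipschitz case, $\|g_t\|_\infty\le dL$ and $|f-f_\mu|\le\mu L$. Repeat
the proof of Theorem~\ref{thm:prox}(b) for $\psi^\mu$ and $e_t^\mu$, keeping
the same $\bar x_t$. The only change is an error of $2\mu L$ in
\eqref{eq:second}. It adds $\alpha_t\mu L$ to the right side of the one-step
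bound.
\end{proof}

The projected case is Theorem~17 of \cite{NTM}, corrected as in (C1)--(C3). For
Lipschitz $F$, take $\mu=d/\sqrt{T+1}$ and the parameters of
Corollary~\ref{cor}(ii). The first claim of Theorem~\ref{thm:zero} then gives
$S_T=O(d^2/\sqrt T)$ for both the projected and the proximal method.

\section{Examples}\label{sec:ex}

Each example satisfies all the printed hypotheses of \cite[Theorem~9]{NTM}, uses
exact subgradients, and has $\beta_3=0$.

\subsection{The norm (C1)}

Let $\cX=[0,1]$, $f(x)=cx$ with $c>0$, $q=c^2$ and $x_0=1$. Take $T=0$,
$\alpha_0=1$, $\beta_1=0$, $\beta_2=\frac34$, $\rho=\frac12$ and $\rb=1$. Then
$H_{-1}=H_0=c$ and $\bar x_0=0$. Also $\Delta_\psi=C_{2,0}=c/2$ and
$C_{1,0}=2c$. So \eqref{eq:printed} reads $c^2\le6c$, which fails for $c>6$.

\subsection{The reference metric (C2)}

Let $\cX=[-1,1]$, $f(x)=-8x^2$, $q=16$, $\rho=1$, $\rb=2$ and $x_0=0$. Then $f$
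is $(\rho,q)$-weakly convex, and $x_t=0$ and $H_t=4$ for all $t$. The envelope
is $\psi_{1/2,4}(x)=4x^2-8|x|-4$. It has no gradient at the iterates, so the
left side of \eqref{eq:printed} is undefined.

\subsection{Oscillating stepsizes (C3)}

In this example $H_t=I$ throughout, so (C1) and (C2) change nothing. Fix
$0<\beta\le\frac14$. Let $\varepsilon=\beta^{3/2}$, $\rho=4/\varepsilon$ and
$\rb=\rho+\beta$. On $\cX=[-1,1]\times[0,1]$, with $D_\infty=2$, consider
\[
f(x)=\max\{\ip bx,\ip cx\}-\tfrac\rho2\|x\|^2,\qquad
b=\tfrac\beta{1-\beta}(2,-1),\quad c=(-5,1).
\]
The oracle returns $b-\rho x$ if $\ip bx\ge\ip cx$, and $c-\rho x$ otherwise.
Take $q=(1,1)$, $\beta_1=\beta$, $\beta_2=\frac14$, $x_0=(-\varepsilon,0)$, and
\[
(\alpha_t,\beta_{1,t})=
\begin{cases}(\varepsilon,0),&t\text{ even},\\
(\sqrt\beta,\beta),&t\text{ odd}.\end{cases}
\]
The iterates cycle. At even $t$ we have $x_t=(-\varepsilon,0)$ and
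$m_t=g_t=(-1,1)$, and the projection gives $x_{t+1}=0$. At odd $t$ we have
$g_t=b$ and $m_t=(\beta,0)$, so $x_{t+1}=(-\varepsilon,0)$. All observed
gradients have entries in $[-1,1]$, so $H_t=I$.

At odd $t$, the point $\bar x_t$ minimizes
$\max\{\ip by,\ip cy\}+\frac\beta2\|y\|^2$ over $\cX$. The value at
$y=(\frac18,\frac12)$ is at most $-\beta/9$. The value at any $y$ is at least
$-3\beta\|y\|$, because $\|b\|\le3\beta$. Hence $\|x_t-\bar x_t\|\ge1/27$.

Since $\tau=2\beta\le\frac12$, we have $C_{1,t}\le8$ at even $t$ and
$C_{1,t}\le24\beta$ at odd $t$. For $T=2N-1$ we also have
$C_{2,T}=4N\beta^2+4$. Thus \eqref{eq:printed} would imply
\[
\frac{N\beta^{3/2}}{972}
\le\beta(1-\beta)\sum_t\alpha_t\|x_t-\bar x_t\|^2
\le\frac{\Delta_\psi}\rb+4+30N\beta^2 .
\]
Dividing by $N$ and letting $N\to\infty$ gives $\beta^{3/2}/972\le30\beta^2$,
which is false for small $\beta$.

\section{Conclusion}\label{sec:end}

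The envelope that measures stationarity need not be the one used as a
potential. When the potential is taken at the weak convexity parameter, the
comparison point is fixed before sampling and is at least as good as every
proximal point that the sample could produce. The corrected theorem for
projected \textsc{Fema} then follows from the calculation used for convex
problems. We leave open whether the absolute factor in
Theorem~\ref{thm:prox}(b) can be removed.

\section*{Appendix}

The following standard fact is used only for the proximal methods.

\begin{lem}\label{lem:lip}
Under Assumptions~\ref{A} and~\ref{B}, $|f(x)-f(y)|\le G_\infty\|x-y\|_1$ for
all $x,y\in\dom h$.
\end{lem}
\begin{proof}
Divide the segment from $x$ to $y$ into $n$ equal pieces. On each piece apply
\eqref{eq:sub}, with $\gamma$ the mean of the oracle at the first endpoint.
Summing gives
\[
f(x)-f(y)\le G_\infty\|x-y\|_1+\frac\rho{2n}\|x-y\|_{H_{-1}}^2 .
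\]
Let $n\to\infty$, and then exchange $x$ and $y$.
\end{proof}

\end{document}
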